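\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand*{\urf}{\bm{u}}
\newcommand{\herm}{^*}
\newcommand{\iherm}{^{-*}}
\newcommand{\fro}{\mathsf{F}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\nnz}{nnz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

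\title{On Matrix-Free Householder Orthogonalization:\\
Orthogonal Complements without Factorizing the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(V\) be an \(n\times k\) matrix with orthonormal columns, and let
\(d=n-k\geq1\).
Householder methods extend \(V\) to a unitary matrix, but they first factorize
a matrix of order at least \(k\).
We show that this factorization is unnecessary.
After a random choice made without looking at \(V\), one fixed unitary
extension can be applied to any vector, with relative error \(\varepsilon\),
by \(O\bigl((n/d)\log(n/(\varepsilon\delta))\bigr)\) products with \(V\) and
\(V\herm\).
The failure probability is at most \(\delta\) in the complex case and
\(\delta+8/d\) in the real case.
Rounding errors are amplified by a polynomial in \(n/d\), \(1/\delta\), and the
number of products.
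Consequently, if a sparse matrix has full row rank, is well-conditioned, and
has nullity proportional to its number of columns, then an orthonormal basis of
its null space can be set up and applied in nearly linear time.
We also prove a topological lower bound.
For complex \(V\) and \(n^{4/5}\leq d\leq n/2\), it shows that our number of
products is optimal up to a factor \(O(\log n)\) among all adaptive algorithms
whose basis is insensitive to perturbations of \(V\) of size \(n^{-0.49}\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Suppose that \(V\in\F^{n\times k}\) satisfies \(V\herm V=I_k\), where \(\F\) is
\(\mathbb R\) or \(\mathbb C\) and \(1\leq k<n\).
Write
\[
d=n-k,\qquad \mu=n/d.
\]
We consider the \emph{completion problem}: represent a matrix
\(V_\perp\in\F^{n\times d}\) for which \([V,V_\perp]\) is unitary, in such a way
that \(V_\perp\) and \(V_\perp\herm\) can be applied to vectors.
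A solution turns the orthogonalization of any block \(A\) against \(V\) into an
ordinary QR factorization,
\begin{equation}
\label{eq:two-stage}
S=V\herm A,\qquad V_\perp\herm A=\underline{Q}R,\qquad
Q=V_\perp\underline{Q},
\end{equation}
after which \(A=VS+QR\).
He and Shao~\cite{HS2026} use this reduction to obtain a two-stage
orthogonalization whose stability does not depend on \(\kappa_2([V,A])\).
Null space methods for constrained optimization and saddle point systems need
the same object~\cite{BGL2005}.

The construction in~\cite{HS2026} exploits \(V\herm V=I_k\) to factorize only a
\(k\times k\) submatrix of \(V\).
When \(k\) is comparable to \(n\), this is still about as expensive as a QR
factorization of \(V\).
It costs \(O(k^3)\) operations and \(O(k^2)\) words, even if \(V\) itself can be
applied in \(O(n)\) operations.
The underlying question is how much the orthonormality of \(V\) is worth:
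\emph{is the orthogonal complement of a fast isometry always fast?}

The factorization serves to solve linear systems with \(T=I_k-V\herm X\), where
\(X\) is a reference matrix with orthonormal columns.
An iterative solver does not help by itself.
Take
\begin{equation}
\label{eq:shift}
V=[e_2,\dotsc,e_{k+1}],\qquad X=[e_1,\dotsc,e_k]P,
\end{equation}
with any diagonal unitary \(P\).
Then \(V\herm X\) is a weighted shift, and after \(m<k\) steps of GMRES on
\(Tx=e_k\) the residual norm is \((m+1)^{-1/2}\).
Moreover, if \(k>n/2\), then \(\norm{V\herm X}_2=1\) for every \(V\) and \(X\).

We show that it is enough to place the rows of \(P\) at random positions, and to
take for \(P\) random phases or, in the real case, random signs and plane
rotations.
Our results are the following.
\begin{enumerate}
\item For every \(V\), a completion can be applied with relative error
\(\varepsilon\) using \(O\bigl(\mu\log(n/(\varepsilon\delta))\bigr)\) products
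with \(V\) and \(V\herm\) (Theorem~\ref{thm:exact}).
The setup takes \(O(n)\) operations and does not access \(V\).
It fails with probability at most \(\delta\), or \(\delta+8/d\) if
\(\F=\mathbb R\).
So the answer to the question is yes whenever \(d\) is a fixed fraction
of~\(n\).
\item With the same probability, rounding errors and errors in the products are
amplified by a polynomial in \(\mu\), \(1/\delta\), and the number of products.
The resulting bounds for~\eqref{eq:two-stage} do not involve
\(\kappa_2([V,A])\) (Theorems~\ref{thm:round} and~\ref{thm:orth}).
\item Let \(M\in\F^{n\times k}\) be sparse, with known bounds on its singular
values whose ratio is \(O(1)\), and let \(\mu=O(1)\).
Then an orthonormal basis of the null space of \(M\herm\) can be set up and
applied in nearly linear time, whatever the sparsity pattern
(Theorem~\ref{thm:null}).
\item For \(\F=\mathbb C\) and \(d\leq n/2\), any algorithm whose basis is
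insensitive to perturbations of \(V\) of size \(n^{-0.49}\) needs
\(\Omega(\mu)\) products per basis vector.
Ours is insensitive in this sense when \(d\geq n^{4/5}\) and \(n\) is large
(Theorems~\ref{thm:lower} and~\ref{thm:optimal}).
\end{enumerate}

Section~\ref{sec:existing} reviews earlier methods.
The algorithm and its convergence are the subject of Section~\ref{sec:main}, and
Section~\ref{sec:rounding} treats inexact arithmetic.
Sections~\ref{sec:null} and~\ref{sec:lower} contain the application to null
spaces and the lower bound.
Three longer proofs are placed in the appendix.

We write \(Z_{I,J}\) for the submatrix of \(Z\) with row set \(I\) and column
set \(J\), and \(\norm{g}_1\) for the sum of the moduli of the coefficients of a
polynomial \(g\).
All constants hidden in \(O(\cdot)\) are absolute unless we say otherwise.

\section{Existing approaches}
\label{sec:existing}

\subsection{Householder methods}
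Householder-QR applied to \(V\) represents \(V_\perp\) after \(O(nk^2)\)
operations.
The generalized Householder transformation~\cite{BJ1974,Kaufman1987,SP1988}
replaces this by an LU, QR, or polar factorization of order \(k\); see
\cite{BDGJKN2015,EG2022,HS2026}.
Fast matrix multiplication lowers the exponent of these
factorizations~\cite{DDH2007}, and sketching lowers the constant~\cite{GT2024}.
All of these methods store a factor with \(\Theta(k^2)\) entries in general.

\subsection{Sparse null space bases}
Sparse QR factorization gives an implicit orthonormal basis for the null space
of \(M\herm\), but its triangular factor is the Cholesky factor of \(M\herm M\).
For some patterns with \(O(k)\) nonzeros, this factor has \(\Omega(k^2)\)
nonzeros under every ordering~\cite{LRT1979}, however well-conditioned \(M\) is.
Combinatorial methods~\cite{CP1986,GH1987} look for a sparse basis instead, and
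do not control its condition number.

\subsection{Projection methods}
The projector \(I_n-VV\herm\) costs two products, and this is how Gram--Schmidt
methods use~\(V\).
Matrix-free algorithms for such projections, for a matrix that is not yet
orthonormal, are given in~\cite{BMM2026,RT2009}.
An iterative method for computing null vectors is given in~\cite{Huang2026}.
Projection is the cheaper option when only a few vectors are wanted.
To obtain coordinates on the whole complement in this way, however, one
orthonormalizes \(d\) projected vectors, which is again a dense factorization.

We know of no earlier method that applies a completion of a general \(V\) with
\(k=n/2\) using polylogarithmically many products and nearly linear additional
work, setup included.

\section{Matrix-free Householder orthogonalization}
\label{sec:main}

\subsection{Generalized Householder transformation}
Let \([X,X_\perp]\) be unitary with \(X\in\F^{n\times k}\), and set
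\begin{equation}
\label{eq:H}
W=X-V,\qquad Z=V\herm X,\qquad T=I_k-Z,\qquad H=I_n-WT^{-1}W\herm.
\end{equation}
Note that \(\norm{Z}_2\leq1\).
We need the following facts from~\cite[Theorem~1 and Lemma~1]{HS2026}.

\begin{lemma}
\label{lem:H}
If \(T\) is nonsingular, then \(H\) is unitary, \(HX=V\), and
\[
\max\bigl\{\norm{WT^{-1}}_2,\norm{WT\iherm}_2\bigr\}
\leq\sqrt{2\norm{T^{-1}}_2}.
\]
\end{lemma}

\begin{proof}
We have \(W\herm X=T\) and \(W\herm W=T+T\herm\).
The first identity gives \(HX=V\).
The second gives \(H\herm H=I_n\), and shows that \(WT^{-1}\) and \(WT\iherm\)
both have Gram matrix \(T^{-1}+T\iherm\).
\end{proof}

Hence \(V_\perp=HX_\perp\) is a completion.
Algorithm~\ref{alg:main} applies \(H\) by solving with \(T\) in a Krylov
subspace of dimension at most \(m\).
For \(\lambda=0\) the solver is mathematically equivalent to
GMRES~\cite{SS1986}; a positive \(\lambda\) will be used in inexact arithmetic.
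The cost is \(m+2\) products with \(V\) or \(V\herm\) and, for the matrices
\(X\) below, \(O\bigl(n+(k+m)m^2\bigr)\) other operations.
To apply \(H\herm\), replace line~\ref{line:krylov} by
\(b_{j+1}\gets X\herm(Vb_j)\).
Every error bound for \(H\) holds for \(H\herm\) with the same proof.

\begin{algorithm}[!tb]
\caption{Matrix-free generalized Householder transformation.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Routines that apply \(V\) and \(V\herm\), a matrix \(X\) from
Section~\ref{subsec:choices}, a vector \(y\in\F^n\), an integer \(m\geq1\), and
\(\lambda\geq0\).
\ENSURE An approximation \(z\) of \(Hy\).
\STATE \(b_0\gets X\herm y-V\herm y\). If \(b_0=0\), return \(z=y\).
\FOR{\(j=0\) \textbf{to} \(m-1\)}
\STATE \(b_{j+1}\gets V\herm(Xb_j)\).
\label{line:krylov}
\ENDFOR
\STATE \(\omega\gets\lambda\norm{b_0}_2\).
\STATE Find \(v\in\F^m\) that minimizes
\(\norm{b_0-\sum_{j<m}v_j(b_j-b_{j+1})}_2^2+\omega^2\norm{v}_2^2\).
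\label{line:ls}
\STATE \(x\gets\sum_{j<m}v_jb_j\).
\STATE \(z\gets y-Xx+Vx\).
\end{algorithmic}
\end{algorithm}

\subsection{Choices of \(X\)}
\label{subsec:choices}
Draw a uniformly random permutation \(\pi\) of \(\{1,\dotsc,n\}\), and put
\[
X=[e_{\pi(1)},\dotsc,e_{\pi(k)}]P,\qquad
X_\perp=[e_{\pi(k+1)},\dotsc,e_{\pi(n)}],\qquad P=DG.
\]
The matrices \(D\) and \(G\) depend on the field.
All random variables are independent of each other and of \(V\).

\paragraph{Complex case}
The matrix \(D\) is diagonal, with entries uniform on the unit circle, and
\(G=I_k\).

\paragraph{Real case}
The matrix \(D\) is diagonal, with entries uniform on \(\{1,-1\}\).
The matrix \(G\) is block diagonal.
It consists of \(\lfloor k/2\rfloor\) plane rotations through uniformly random
angles, followed by the \(1\times1\) block \(1\) if \(k\) is odd.

\medskip
In both cases \(X\) is generated, stored, and applied at cost \(O(n)\).
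It is drawn once and reused for all vectors.
For \(0<\delta<1\) we define
\begin{equation}
\label{eq:K}
(K,\delta')=\begin{cases}
\bigl(54\,\mu^{7/5}\delta^{-3},\ \delta\bigr), & \text{if \(\F=\mathbb C\),}\\
\bigl(972\,\mu^{9}\delta^{-5},\ \delta+8/d\bigr), & \text{if \(\F=\mathbb R\).}
\end{cases}
\end{equation}
No effort has been made to optimize these constants and exponents.

\subsection{Convergence}
The matrix \(Z\) can be far from normal, and it can have eigenvalues on the unit
circle.
We therefore work with its adjugate and not with its spectrum or its powers.
Write
\[
c(t)=\det(I_k-tZ)=\sum_{j\geq0}c_jt^j,\qquad
h_j(x)=\sum_{i=0}^jc_ix^{j-i}.
\]
Expanding \(c(t)(I_k-tZ)^{-1}\) at \(t=0\) gives
\begin{equation}
\label{eq:adj}
\adj(I_k-tZ)=\sum_{j\geq0}h_j(Z)\,t^j,
\end{equation}
and in particular \(h_j(Z)=0\) for \(j\geq k\).
The main observation is that the second moments of these coefficients do not
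depend on \(V\), and decay geometrically.

\begin{lemma}
\label{lem:moments}
For \(0\leq j\leq k\),
\[
\E\abs{c_j}^2=\frac{\binom kj}{\binom nj},\qquad
\E\norm{h_j(Z)}_\fro^2=(j+1)(k-j)\frac{\binom kj}{\binom nj}.
\]
\end{lemma}

\begin{proof}
Both quantities are invariant under unitary similarity, and
\(GZG\herm=(VG\herm)\herm[e_{\pi(1)},\dotsc,e_{\pi(k)}]D\).
After conditioning on \(G\) and replacing \(V\) by \(VG\herm\), we may assume
that \(G=I_k\).
For index sets \(I\) and \(J\) of size \(j\), we then have
\[
\det Z_{I,J}=\pm\,\overline{\det V_{\pi(J),I}}\;\prod_{i\in J}D_{i,i},
\]
where the sign depends only on \(\pi\) and \(J\).
Averaging over \(D\) shows that minors with different column sets are orthogonal
as random variables.
The set \(\pi(J)\) is a uniformly random \(j\)-subset of the rows, so the
Cauchy--Binet formula yields \(\E\abs{\det Z_{I,J}}^2=1/\binom nj\).
Since \((-1)^jc_j\) is the sum of the \(\binom kj\) principal minors of order
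\(j\), the first identity follows.

The second identity is trivial for \(j=k\).
For \(j<k\), Jacobi's formula and~\eqref{eq:adj} give
\[
h_j(Z)_{a,b}=-\frac{\partial c_{j+1}}{\partial Z_{b,a}}
=\sum_{\abs{J}=j+1,\ a,b\in J}\pm\det Z_{J\setminus\{b\},J\setminus\{a\}}.
\]
For fixed \(a\) and \(b\), the column sets in this sum are distinct.
The number of triples \((J,a,b)\) is
\((j+1)^2\binom k{j+1}=(j+1)(k-j)\binom kj\), and each contributes
\(1/\binom nj\).
\end{proof}

The orthogonality of minors under random signed permutations is a tool of
Marcus, Spielman, and Srivastava~\cite{MSS2022}.
Bordenave, Chafa\"\i, and Garc\'\i a-Zelada~\cite{BCG2022} control a spectral
radius through the coefficients of \(\det(I-tZ)\).
Here it is the passage to the adjugate that yields a bound in norm.

To divide by \(c(1)=\det T\), we need the next lemma, which is proved in
Appendix~\ref{sec:det}.

\begin{lemma}
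\label{lem:det}
Let \(0<\alpha<1\).
If \(\F=\mathbb C\), then \(\abs{\det T}\geq\alpha^2\mu^{-2/5}\) with
probability at least \(1-\alpha\).
If \(\F=\mathbb R\), then \(\abs{\det T}\geq\frac12\alpha^4\mu^{-8}\) with
probability at least \(1-\alpha-8/d\).
\end{lemma}

\begin{theorem}
\label{thm:poly}
Fix \(V\), an integer \(m\geq1\), and \(0<\delta<1\), and let \(K\) and
\(\delta'\) be as in~\eqref{eq:K}.
With probability at least \(1-\delta'\), the matrix \(T\) is nonsingular and
there is a polynomial \(g\) over \(\F\), of degree less than \(m\), such that
\begin{equation}
\label{eq:good}
\norm{T^{-1}}_2\leq kK,\qquad
\norm{g}_1\leq mK,\qquad
\norm{T^{-1}-g(Z)}_2\leq Kk\,(k/n)^{m/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let \(\rho=\sqrt{k/n}\).
Then \(\binom kj/\binom nj\leq\rho^{2j}\), \((j+1)(k-j)\leq k^2\), and
\((1-\rho)^{-1}\leq2\mu\).
Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality give
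\[
\E\norm{c}_1\leq2\mu,\qquad
\E\sum_{j\geq m}\norm{h_j(Z)}_\fro\leq2\mu k\rho^m.
\]
Apply Markov's inequality twice, and Lemma~\ref{lem:det} with
\(\alpha=\delta/3\).
With probability at least \(1-\delta'\),
\[
\norm{c}_1\leq\frac{6\mu}\delta,\qquad
\sum_{j\geq m}\norm{h_j(Z)}_\fro\leq\frac{6\mu}\delta k\rho^m,\qquad
\abs{\det T}\geq\frac{6\mu}{\delta K}.
\]
By~\eqref{eq:adj}, \(T^{-1}=(\det T)^{-1}\sum_{j<k}h_j(Z)\).
Take \(g=(\det T)^{-1}\sum_{j<m}h_j\).
Since \(\norm{h_j(Z)}_2\leq\norm{h_j}_1\leq\norm{c}_1\), all three bounds
in~\eqref{eq:good} follow.
\end{proof}

\begin{theorem}
\label{thm:exact}
Fix \(V\) and \(0<\varepsilon,\delta<1\).
Let \(\lambda=0\) and
\[
m=\left\lceil\frac{3\log(kK)+2\log(6/\varepsilon)}{\log(n/k)}\right\rceil
=O\Bigl(\mu\log\frac n{\varepsilon\delta}\Bigr).
\]
With probability at least \(1-\delta'\), the matrix \(H\) is defined,
\([V,HX_\perp]\) is unitary, and Algorithm~\ref{alg:main} in exact arithmetic
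satisfies \(\norm{z-Hy}_2\leq\varepsilon\norm{y}_2\) for all \(y\in\F^n\)
simultaneously.
\end{theorem}

\begin{proof}
Assume~\eqref{eq:good}.
Since \(b_j-b_{j+1}=Tb_j\), line~\ref{line:ls} minimizes \(\norm{b_0-Tx}_2\)
over a space that contains \(g(Z)b_0\).
Using \(\norm{T}_2\leq2\) and \(\norm{b_0}_2\leq2\norm{y}_2\), we obtain
\[
\norm{b_0-Tx}_2\leq4Kk\,(k/n)^{m/2}\norm{y}_2.
\]
Now \(z-Hy=WT^{-1}(b_0-Tx)\), and \(\norm{WT^{-1}}_2\leq\sqrt{2kK}\) by
Lemma~\ref{lem:H}.
Hence
\[
\norm{z-Hy}_2\leq6(kK)^{3/2}(k/n)^{m/2}\norm{y}_2\leq\varepsilon\norm{y}_2.
\]
The order of \(m\) follows from \(\log(n/k)\geq1/\mu\) and \(\mu\leq n\).
\end{proof}

\begin{remark}
If the columns of \(V\) are coordinate vectors, solving with \(T\) amounts to
following the chains and cycles of a partial permutation, as in cycle
walking~\cite{BR2002}.
Example~\eqref{eq:shift} has one chain of length \(k\), and a random \(\pi\)
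breaks it into short ones.
Theorem~\ref{thm:poly} extends this effect to every isometry.
\end{remark}

\begin{remark}
If \(V\) is a dense array, line~\ref{line:krylov} reads only \(k\) of its rows.
The factorization of order \(k\) is then replaced by \(O(mk^2+m^3)\) operations
per vector.
\end{remark}

\section{Rounding error analysis}
\label{sec:rounding}
Algorithm~\ref{alg:main} uses the monomial Krylov basis, which may be
numerically rank deficient.
This does no harm, because \(Z\) is a contraction and Theorem~\ref{thm:poly}
bounds the coefficients of a good polynomial.
We describe the accuracy of all basic operations by one number \(\eta>0\), and
mark computed quantities with a hat.

\begin{assumption}
\label{assump:product}
The computed product of \(V\), \(V\herm\), \(X\), or \(X\herm\) with a vector
\(x\) has error at most \(\eta\norm{x}_2\).
\end{assumption}

\begin{assumption}
\label{assump:sum}
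A computed linear combination \(\sum_j\alpha_jx_j\) of at most \(m+2\) vectors
has error at most \(\eta\sum_j\abs{\alpha_j}\norm{x_j}_2\).
The scalar \(\omega\) is computed with relative error at most \(1/3\).
\end{assumption}

\begin{assumption}
\label{assump:ls}
Line~\ref{line:ls} is solved as a \((k+m)\times m\) least squares problem.
The computed solution is an exact solution after the matrix and the right-hand
side are perturbed by at most \(\eta\) times their Frobenius norms.
\end{assumption}

Let \(\urf\) be the unit roundoff.
Assumptions~\ref{assump:sum} and~\ref{assump:ls} hold with
\(\eta=O\bigl((k+m)m\urf\bigr)\) when this quantity is small and Householder-QR
is used~\cite[Chapters~3 and~20]{Higham2002}.
In Assumption~\ref{assump:product}, \(V\) is an exact isometry.
A stored dense matrix at distance \(\eta_0\leq1\) from \(V\) in the \(2\)-norm
satisfies the assumption with \(\eta=\eta_0+O(n^{3/2}\urf)\).

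\begin{theorem}
\label{thm:round}
Suppose that Assumptions~\ref{assump:product}--\ref{assump:ls}
and~\eqref{eq:good} hold, and that
\[
k\,(k/n)^{m/2}\leq\eta\leq\frac1{64m},\qquad \lambda=48\sqrt m\,\eta.
\]
Then for every \(y\), the output of Algorithm~\ref{alg:main} satisfies
\[
\norm{\hat z-Hy}_2\leq\epsilon_H\norm{y}_2,\qquad
\epsilon_H=2000\,m^{5/2}K^{3/2}\eta.
\]
\end{theorem}

Appendix~\ref{sec:proof-round} contains the proof.
The matrix \(H\) in the theorem is exactly unitary and is the same for all
\(y\), although the computed coefficients \(\hat v\) vary with \(y\).
This is what two-stage orthogonalization requires.

\begin{theorem}
\label{thm:orth}
Under the hypotheses of Theorem~\ref{thm:round}, let \(A\in\F^{n\times p}\) with
\(p\leq d\) and \(\sqrt p\,\epsilon_H\leq1\).
Evaluate~\eqref{eq:two-stage} with \(V_\perp=HX_\perp\), using
Algorithm~\ref{alg:main} on each column.
Suppose that the QR factorization in~\eqref{eq:two-stage} has loss of
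orthogonality (in the \(2\)-norm) and relative residual (in the Frobenius norm)
at most \(\epsilon_{\mathrm{qr}}\leq1/2\).
Then, whatever the rank of \([V,A]\),
\begin{align*}
\bigl\lVert[V,\hat Q]\herm[V,\hat Q]-I_{k+p}\bigr\rVert_2
&=O\bigl(\epsilon_{\mathrm{qr}}+\sqrt p\,\epsilon_H\bigr),\\
\norm{A-V\hat S-\hat Q\hat R}_\fro
&=O\bigl(\epsilon_{\mathrm{qr}}+\sqrt p\,\epsilon_H\bigr)\norm{A}_\fro.
\end{align*}
\end{theorem}

\begin{proof}
Products with \(X_\perp\) and \(X_\perp\herm\) are exact.
By Theorem~\ref{thm:round}, the computed value \(\hat B\) of \(V_\perp\herm A\)
has error at most \(\epsilon_H\norm{A}_\fro\), and
\(\hat Q=V_\perp\underline{\hat Q}+\Delta Q\) with
\(\norm{\Delta Q}_2\leq\sqrt{2p}\,\epsilon_H\).
Since \([V,V_\perp]\) is unitary, this gives the first bound.
The singular values of \(\underline{\hat Q}\) are at least \(1/\sqrt2\), so
\(\norm{\hat R}_\fro\leq5\norm{A}_\fro\).
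The second bound now follows term by term from
\[
A-V\hat S-\hat Q\hat R
=V(V\herm A-\hat S)+V_\perp(V_\perp\herm A-\hat B)
+V_\perp(\hat B-\underline{\hat Q}\hat R)-\Delta Q\,\hat R.\qedhere
\]
\end{proof}

\section{Extension to null space bases}
\label{sec:null}
Let \(M\in\F^{n\times k}\) have full column rank.
The null space of \(M\herm\) is the orthogonal complement of the range of the
polar factor of \(M\).
That factor is dense in general, but it can be applied quickly if \(M\) is
well-conditioned or has a good preconditioner \(L\).
Since Algorithm~\ref{alg:main} needs only approximate products, this suffices.

\begin{theorem}
\label{thm:null}
Suppose that \(L\in\F^{k\times k}\) and \(\kappa\geq2\) are given such that the
singular values of \(ML\) lie in \([1/\kappa,1]\).
Suppose that each of \(M\), \(M\herm\), \(L\), and \(L\herm\) can be applied in
\(\tau\geq n\) operations.
Let \(0<\varepsilon,\delta<1\) and
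\(\Lambda=\log\bigl(n\kappa/(\varepsilon\delta)\bigr)\).
With probability at least \(1-\delta'\), the choice of \(X\) determines a matrix
\(N\in\F^{n\times d}\) with
\[
M\herm N=0,\qquad N\herm N=I_d,
\]
such that \(N\) and \(N\herm\) can be applied to any vector \(x\), with error at
most \(\varepsilon\norm{x}_2\), in
\[
O\bigl(\mu\kappa\tau\Lambda^2+\mu^2n\Lambda^3\bigr)
\]
exact arithmetic operations.
This bound includes the setup.
\end{theorem}

\begin{proof}
Let \(\tilde M=ML\) and \(V=\tilde M(\tilde M\herm\tilde M)^{-1/2}\).
Then \(V\herm V=I_k\) and \(\range(V)=\range(M)\), so we take \(N=HX_\perp\).
Put \(\eta=(\varepsilon\delta/n)^C\) and \(m=\lceil2\mu\log(k/\eta)\rceil\).
For a sufficiently large absolute constant \(C\), the inequalities required in
Theorem~\ref{thm:round} hold and \(\epsilon_H\leq\varepsilon\).
Also \(m=O(\mu\Lambda)\).

The function \(t^{-1/2}\) is analytic and bounded by \(\sqrt2\,\kappa\) inside
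the ellipse that has foci \(\kappa^{-2}\) and \(1\) and passes through
\(\kappa^{-2}/2\).
The Bernstein parameter of this ellipse is at least \(1+1/\kappa\).
By~\cite[Theorem~8.2]{Trefethen2013}, the Chebyshev interpolant \(f\) of degree
\(l\) on \([\kappa^{-2},1]\) has error at most
\(4\sqrt2\,\kappa^2(1+1/\kappa)^{-l}\).
This is at most \(\eta\) for some \(l=O(\kappa\Lambda)\), and then
\(\norm{\tilde Mf(\tilde M\herm\tilde M)-V}_2\leq\eta\).

The coefficients of \(f\) cost \(O(l\log l)\) operations.
With the three-term recurrence, \(\tilde Mf(\tilde M\herm\tilde M)\) and its
adjoint are applied in \(O(l\tau)\) operations, and they satisfy
Assumption~\ref{assump:product}.
Theorems~\ref{thm:poly} and~\ref{thm:round} give the claimed accuracy, at a
total cost of \(O\bigl(ml\tau+(k+m)m^2+l\log l\bigr)\).
\end{proof}

For a sparse \(M\) and a scalar \(L\), we have \(\tau=O(\nnz(M)+n)\).
If \(\mu\) and \(\kappa\) are bounded, the cost is \(\nnz(M)+n\) up to
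logarithmic factors, even for patterns on which every sparse QR factorization
needs quadratic storage.

\section{A lower bound}
\label{sec:lower}
We now ask whether the factor \(\mu\) is necessary.
Let \(\cS\) be the set of \emph{complex} \(n\times k\) matrices with orthonormal
columns, with its unitarily invariant probability measure.
A \emph{\(q\)-query algorithm} receives the projector \(VV\herm\) free of
charge.
It then requests at most \(q\) products \(Vx\) or \(V\herm y\), each of which may
depend on all earlier information, and returns
\(F(V)\in\mathbb C^{n\times d}\).
It is deterministic and Borel measurable, and its computations are otherwise
unrestricted.

The projector already determines some basis of the complement, so a lower bound
needs a further requirement.
We require that the basis does not jump when \(V\) is slightly perturbed.
Insensitivity matters for a basis that is never stored, because successive calls
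see different errors in \(V\) and must agree on one basis.

\begin{theorem}
\label{thm:lower}
There is an absolute constant \(C\) with the following property.
Let \(0<r\leq1/2\), and let \(\cG\subseteq\cS\) be a Borel set of measure at
least \(\gamma>0\).
Suppose that a \(q\)-query algorithm satisfies
\begin{enumerate}
\item[(i)] \(\sigma_{\min}([V,F(V)])\geq1/2\) for all \(V\in\cG\);
\item[(ii)] \(\norm{F(V)-F(V')}_2\leq1/8\) for all \(V,V'\in\cG\) with
\(\norm{V-V'}_\fro\leq r\).
\end{enumerate}
Then
\[
q\geq k-\frac C{r^2}\log\frac k{r\gamma}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof-lower}.
Byrd and Schnabel~\cite{BS1986} showed that a null space basis cannot in general
be chosen continuously on the set of all full-rank matrices.
Theorem~\ref{thm:lower} allows the algorithm to fail on most inputs, and turns a
topological obstruction into a count of products.

Call an algorithm \emph{insensitive} if it satisfies (i) and (ii) with
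\(r=n^{-0.49}\) and \(\gamma=1/2\).

\begin{theorem}
\label{thm:optimal}
Let \(\F=\mathbb C\), \(d\leq n/2\), and \(n\to\infty\).
Every insensitive algorithm makes at least \((1-o(1))k\) queries, that is,
\(\Omega(\mu)\) per basis vector.
If also \(d\geq n^{4/5}\) and \(n\) is large enough, then there is an \(X\) for
which Algorithm~\ref{alg:main}, applied to the columns of \(X_\perp\), is
insensitive and makes \(O(\mu\log n)\) queries per basis vector.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:lower} and \(k\geq n/2\).
For the second, use Theorem~\ref{thm:exact} with \(\delta=1/2\) and
\(\varepsilon=1/(32\sqrt d)\).
By Fubini's theorem, there is an \(X\) for which~\eqref{eq:good} holds on a set
\(\cG\) of measure at least \(1/2\).
On \(\cG\) we have \(\norm{F(V)-HX_\perp}_2\leq1/32\), which gives~(i).
Since \(k(k/n)^{m/2}\leq1\), we also have
\[
\norm{T^{-1}}_2\leq\nu:=(m+1)K=O(\mu^{12/5}\log n)=O(n^{0.48}\log n).
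\]
Let \(V,\tilde V\in\cG\), and mark the quantities~\eqref{eq:H} of \(\tilde V\)
with a tilde.
Then
\[
\tilde H-H=(W-\tilde W)T^{-1}W\herm
+\tilde W\tilde T^{-1}(\tilde T-T)T^{-1}W\herm
+\tilde W\tilde T^{-1}(W-\tilde W)\herm.
\]
By Lemma~\ref{lem:H},
\(\norm{\tilde H-H}_2\leq(2\nu+2\sqrt{2\nu}\,)\norm{V-\tilde V}_2\).
Thus \(\norm{F(V)-F(\tilde V)}_2\leq1/16+5\nu\norm{V-\tilde V}_\fro\), which
gives~(ii) for large \(n\).
\end{proof}

\begin{remark}
A method that uses \(V\) only through \(VV\herm\) has \(q=0\), however many
projections it performs.
For \(d\leq n/2\) and large \(n\), it cannot be insensitive.
In this sense an orthonormal basis is strictly more useful than its projector.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} applies to a randomized algorithm after its random
choices are fixed.
It also applies when \(b\) bits of arbitrary measurable information about \(V\)
are stored in advance: restrict \(\cG\) to the most likely bit string, which
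replaces \(\gamma\) by \(2^{-b}\gamma\).
\end{remark}

\section{Conclusion}
The factorization in two-stage Householder orthogonalization can be replaced by
a random choice of rows and a short Krylov iteration.
When the complement has dimension proportional to \(n\), the overhead relative
to a product with \(V\) is polylogarithmic.
This yields orthonormal null space bases in nearly linear time for
well-conditioned sparse matrices of that shape.
For complex matrices with \(n^{4/5}\leq d\leq n/2\), the number of products is
optimal up to a logarithmic factor among insensitive algorithms.
We have not proved a lower bound over the reals or without insensitivity.
Our results are theoretical, and we report no numerical experiments.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:det}}
\label{sec:det}
Let \(V_\pi\) consist of rows \(\pi(1),\dotsc,\pi(k)\) of \(V\).
Then \(T=(P-V_\pi)\herm P\), so \(\abs{\det T}=\abs{\det(P-V_\pi)}\).
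We perform block Gaussian elimination, revealing \(\pi\) and the diagonal blocks
\(P_1,P_2,\dotsc\) of \(P\) one step at a time.
That the trailing matrices stay orthonormal is the observation behind modified
LU~\cite[Lemma~6.2]{BDGJKN2015}.
For Haar unitary matrices, a product formula of this kind appears
in~\cite{BHNY2008}.

Start with \(V_1=V\).
At step \(i\), the matrix \(V_i\) has orthonormal columns, is determined by the
earlier steps, and has one row for each of the \(n_i\) indices not yet selected.
The permutation selects the next one or two rows uniformly at random, according
to the size of \(P_i\).
List them first, and write
\[
V_i=\begin{bmatrix}\Omega_i&B_i\\C_i&E_i\end{bmatrix},\qquad
V_{i+1}=E_i+C_i(P_i-\Omega_i)^{-1}B_i,
\]
where \(\Omega_i\) has the size of \(P_i\), provided that \(P_i-\Omega_i\) is
nonsingular.
For any \(x\) and \(y=(P_i-\Omega_i)^{-1}B_ix\), we have
\[
V_i\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}P_iy\\V_{i+1}x\end{bmatrix}.
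\]
Taking norms gives \(\norm{V_{i+1}x}_2=\norm{x}_2\), so the process can
continue.
By the Schur complement formula,
\[
\abs{\det T}=\prod_ip_i,\qquad p_i=\abs{\det(P_i-\Omega_i)}.
\]

We need one scalar estimate.
Write \((1-w)^{-1/4}=\sum_ja_jw^j\).
Gauss's hypergeometric sum gives
\(\sum_ja_j^2=\Gamma(1/2)/\Gamma(3/4)^2<6/5\).
If \(\theta\) is a uniform angle and \(\abs{\beta}\leq1\), Parseval's identity
therefore yields
\begin{equation}
\label{eq:scalar}
\E\abs{1-\beta e^{\mi\theta}}^{-1/2}=\sum_ja_j^2\abs{\beta}^{2j}
\leq1+\abs{\beta}^2/5.
\end{equation}
Below, \(\E_i\) denotes expectation conditional on the steps before step \(i\).

\paragraph{Complex case}
Here \(p_i\neq0\) almost surely, and \(n_i\) runs from \(n\) down to \(d+1\).
The scalar \(\Omega_i\) is a random entry of a unit vector, so
\(\E_i\abs{\Omega_i}^2=1/n_i\).
By~\eqref{eq:scalar}, \(\E_ip_i^{-1/2}\leq1+1/(5n_i)\).
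Hence
\[
\E\abs{\det T}^{-1/2}\leq\exp\biggl(\frac15\sum_{j=d+1}^n\frac1j\biggr)
\leq\mu^{1/5},
\]
and Markov's inequality gives the claim.

\paragraph{Real case}
Call step \(i\) \emph{regular} if \(\abs{\det\Omega_i}\leq1/2\), and stop at the
first step that is not regular.
For a \(2\times2\) step, the first two columns of \(V_i\) are orthonormal, so
\[
\E_i\norm{\Omega_i}_\fro^2=\frac4{n_i},\qquad
\E_i(\det\Omega_i)^2=\frac2{n_i(n_i-1)}\leq\frac1{n_i-2}-\frac1{n_i}.
\]
For these steps \(n_i\) takes the values \(n,n-2,\dotsc,d'+2\), where
\(d'\in\{d,d+1\}\).
For a final \(1\times1\) step, \(\E_i\Omega_i^2=1/(d+1)\).
By Markov's inequality, the process is stopped with probability at most
\(4/d'+4/(d+1)\leq8/d\).
A regular \(1\times1\) step has \(p_i\geq1/2\).

Consider a regular \(2\times2\) step with \(P_i=D_iG_i\), and condition also on
\(\Omega_i\) and \(D_i\).
Write \(D_i\Omega_i=R_1\diag(\sigma_1,\sigma_2)R_2\), where \(R_1\) and \(R_2\)
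are rotations and \(\abs{\sigma_2}\leq\sigma_1\leq1\).
Put \(\Delta=\sigma_1\sigma_2\) and \(a=(\sigma_1+\sigma_2)/(1+\Delta)\).
Then \(0\leq a\leq1\), so \(a=2\beta/(1+\beta^2)\) for some
\(0\leq\beta\leq a\).
For a uniform angle \(\theta\),
\[
p_i=1+\Delta-(\sigma_1+\sigma_2)\cos\theta
=\frac{1+\Delta}{1+\beta^2}\,\abs{1-\beta e^{\mi\theta}}^2.
\]
Thus \(p_i\neq0\) almost surely, and~\eqref{eq:scalar} gives
\[
\E_\theta\,p_i^{-1/4}
\leq(1+\Delta)^{-1/4}\Bigl(1+\frac{\beta^2}4\Bigr)\Bigl(1+\frac{\beta^2}5\Bigr)
\leq(1+\Delta)^{-1/4}\Bigl(1+\frac{a^2}2\Bigr)
\leq1+\norm{\Omega_i}_\fro^2.
\]
For \(\Delta\geq0\), the last inequality follows from
\(a^2\leq2\norm{\Omega_i}_\fro^2\).
For \(-1/2\leq\Delta<0\), it follows from \(a\leq\sigma_1\leq1\) and
\((1+\Delta)^{-1/4}\leq1+\abs{\Delta}/2\leq1+\norm{\Omega_i}_\fro^2/4\).

Let \(\Xi\) be the product of \(p_i^{-1/4}\) over the \(2\times2\) steps if they
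are all regular, and let \(\Xi=0\) otherwise.
Successive conditioning gives
\[
\E\,\Xi\leq\prod_i\Bigl(1+\frac4{n_i}\Bigr)
=\frac{(n+2)(n+4)}{(d'+2)(d'+4)}\leq\mu^2.
\]
So with probability at least \(1-\alpha-8/d\), all steps are regular and
\(\Xi\leq\mu^2/\alpha\).
In that event \(\abs{\det T}\geq\frac12\Xi^{-4}\geq\frac12\alpha^4\mu^{-8}\).
\qed

\section{Proof of Theorem~\ref{thm:round}}
\label{sec:proof-round}
Put \(\beta=\norm{\hat b_0}_2\) and \(\Gamma=m^2K\).
By Assumptions~\ref{assump:product} and~\ref{assump:sum},
\begin{equation}
\label{eq:b0}
\norm{\hat b_0-W\herm y}_2\leq5\eta\norm{y}_2,\qquad \beta\leq3\norm{y}_2.
\end{equation}
We first show that
\begin{equation}
\label{eq:res}
\norm{\hat b_0-T\hat x}_2\leq270\,\Gamma\eta\beta,\qquad
\norm{\hat x}_2\leq17\,\Gamma\beta.
\end{equation}
If \(\beta=0\), this holds with \(\hat x=0\), so let \(\beta>0\).

We have \(\norm{\hat b_{j+1}-Z\hat b_j}_2\leq3\eta\norm{\hat b_j}_2\).
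Since \(\norm{Z}_2\leq1\) and \((1+3\eta)^m\leq2\), induction gives
\[
\norm{\hat b_j}_2\leq2\beta,\qquad
\norm{\hat b_j-Z^j\hat b_0}_2\leq6j\eta\beta,\qquad 0\leq j\leq m.
\]
The computed value of \(\hat b_j-\hat b_{j+1}\) therefore has norm at most
\(5\beta\), and differs from \(T\hat b_j\) by at most \(10\eta\beta\).
Moreover,
\[
32\sqrt m\,\eta\beta\leq\hat\omega\leq64\sqrt m\,\eta\beta\leq\beta,
\]
so the matrix of the least squares problem has Frobenius norm at most
\(6\sqrt m\,\beta\).

Let \(Y=[\hat b_0,\dotsc,\hat b_{m-1}]\) and
\[
\psi(v)=\left\lVert\begin{bmatrix}\hat b_0\\0\end{bmatrix}
-\begin{bmatrix}TY\\\hat\omega I_m\end{bmatrix}v\right\rVert_2.
\]
By Assumption~\ref{assump:ls}, \(\hat v\) minimizes a function \(\tilde\psi\) of
the same form, in which the vector is perturbed by at most \(\eta\beta\) and the
matrix by at most \(16\sqrt m\,\eta\beta\leq\hat\omega/2\).
Since \(\psi(v)\geq\hat\omega\norm{v}_2\), we have
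\(\abs{\tilde\psi(v)-\psi(v)}\leq\eta\beta+\psi(v)/2\) for all \(v\).
Identify the polynomial \(g\) in~\eqref{eq:good} with its coefficient vector.
Then
\[
\psi(\hat v)\leq2\tilde\psi(\hat v)+2\eta\beta
\leq2\tilde\psi(g)+2\eta\beta\leq3\psi(g)+4\eta\beta.
\]
By~\eqref{eq:good} and \(k(k/n)^{m/2}\leq\eta\),
\begin{align*}
\psi(g)&\leq2\norm{T^{-1}\hat b_0-g(Z)\hat b_0}_2+2\norm{g(Z)\hat b_0-Yg}_2
+\hat\omega\norm{g}_1\\
&\leq2K\eta\beta+12m^2K\eta\beta+64m^{3/2}K\eta\beta\leq78\,\Gamma\eta\beta.
\end{align*}
Hence \(\psi(\hat v)\leq238\,\Gamma\eta\beta\), and
\(\norm{\hat v}_1\leq\sqrt m\,\psi(\hat v)/\hat\omega\leq8\Gamma\).
It follows that \(\norm{Y\hat v}_2\leq16\,\Gamma\beta\) and, by
Assumption~\ref{assump:sum}, that
\(\norm{\hat x-Y\hat v}_2\leq16\,\Gamma\eta\beta\).
This proves~\eqref{eq:res}.

Combining~\eqref{eq:b0} and~\eqref{eq:res} gives
\(\norm{W\herm y-T\hat x}_2\leq815\,\Gamma\eta\norm{y}_2\).
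Also \(\norm{T^{-1}}_2\leq\norm{g}_1+K\eta\leq2mK\).
By Lemma~\ref{lem:H},
\[
\norm{y-W\hat x-Hy}_2=\norm{WT^{-1}(W\herm y-T\hat x)}_2
\leq1630\sqrt{mK}\,\Gamma\eta\norm{y}_2.
\]
The last line of the algorithm adds an error of at most
\(\eta\norm{y}_2+5\eta\norm{\hat x}_2\leq256\,\Gamma\eta\norm{y}_2\).
The sum of the two errors is at most \(\epsilon_H\norm{y}_2\).
\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}
If we rotate the phase of \(V\) in a direction that the algorithm has not seen,
the output stays fixed and \(\det[V,F(V)]\) winds once around zero.
We shall contract this loop while staying close to \(\cG\), which forces the
winding number to vanish.
Assume that \(s=k-q\geq1\), put \(\rho=r/2\), and measure distances in the
Frobenius norm.

\paragraph{A continuous determinant}
Let \(\cN\subseteq\cS\) be the union of the open balls of radius \(\rho\)
centered at points of \(\cG\).
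Using a partition of unity subordinate to these balls, average the values of
\(F\) at their centers.
This defines a continuous map \(\tilde F\) on \(\cN\).
If \(U\in\cG\) and \(\norm{U-Y}_\fro<\rho\), then all centers that contribute at
\(Y\) are within \(r\) of \(U\).
By~(ii), \(\norm{\tilde F(Y)-F(U)}_2\leq1/8\).
Since \(\rho+1/8<1/2\), condition~(i) shows that
\begin{equation}
\label{eq:nonzero}
\det\bigl[Y,\,(1-t)\tilde F(Y)+tF(U)\bigr]\neq0,\qquad 0\leq t\leq1.
\end{equation}
In particular, \(\phi(Y)=\det[Y,\tilde F(Y)]\) is continuous and nonzero on
\(\cN\).

\paragraph{What the algorithm knows}
Let \(V\) be the first \(k\) columns of a Haar unitary matrix of order \(n\),
and let \(u\) be its last column.
Let \(\cL_i\subseteq\mathbb C^k\) be spanned by the vectors \(x\) submitted to
\(V\) and the answers \(V\herm y\) received in the first \(i\) queries.
Because \(VV\herm\) is known, the algorithm then knows \(V\) on \(\cL_i\).
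A query that would not enlarge \(\cL_i\) can be recognized and answered from
this knowledge.
By omitting such queries and adding dummy ones, we may assume that
\(\dim\cL_i=i\) for \(0\leq i\leq q\).

The inputs consistent with the information at time \(i\) form the set
\[
\cS_i=\{VU:\ U\in\mathbb C^{k\times k}\text{ is unitary and fixes }\cL_i
\text{ pointwise}\},
\]
an isometric copy of the unitary group of order \(k-i\).
Conditional on this information, \(V\) is uniform on \(\cS_i\).
This holds for \(i=0\) by invariance.
It passes from \(i\) to \(i+1\) because a Haar unitary matrix, conditioned on
the image or the preimage of a fixed vector, is uniform on the resulting coset.
Such conditioning arguments are standard in matrix--vector lower bounds; see,
e.g., \cite{DEM2026}.

\paragraph{A chain of loops}
Let \(\xi\in\mathbb C^k\) be an independent standard complex Gaussian vector,
and let \(w_i\) be its normalized orthogonal projection onto \(\cL_i^\perp\).
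For \(0\leq\theta\leq2\pi\) and \(0\leq t\leq\pi/2\), define
\begin{align*}
\ell_i(\theta)&=V\bigl(I_k+(e^{\mi\theta}-1)w_iw_i\herm\bigr),
\qquad 0\leq i\leq q,\\
\Psi(t,\theta)&=V+\bigl((e^{\mi\theta}\cos t-1)Vw_0+u\sin t\bigr)w_0\herm.
\end{align*}
These matrices belong to \(\cS\) and are \(1\)-Lipschitz in each parameter.
The map \(\Psi\) contracts the loop \(\ell_0\) to a point.

Conditional on \(\xi\) and the information at time \(i\), the matrix
\(\ell_i(\theta)\) is uniform on \(\cS_i\).
Unconditionally, it is therefore uniform on \(\cS\).
So is \(\Psi(t,\theta)\), since it is the product of the Haar unitary matrix and
an isometry that depends only on \(\xi\), \(t\), and \(\theta\).

\paragraph{The loops stay close to \(\cG\)}
By~\cite[Corollary~17]{MM2013}, a \(1\)-Lipschitz real function on the unitary
group of order \(l\) exceeds its mean by \(a>0\) or more with probability at
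most \(e^{-la^2/12}\).
Apply this to the distance from a set and to its negative.
It follows that if two sets are at distance at least \(a\), then the product of
their measures is at most \(e^{-la^2/24}\).
The same holds on \(\cS\) with \(l=n\), because taking the first \(k\) columns
is \(1\)-Lipschitz.
For \(a=\rho/2\), on both \(\cS\) and \(\cS_q\), the bound is at most
\[
\chi=e^{-s\rho^2/96}.
\]

Choose grids of \(O(1/\rho)\) values of \(\theta\) and of \(t\) such that every
parameter value is within \(\rho/8\) of a grid value.
Consider the following events.
\begin{enumerate}
\item[(a)] The set \(\cG\cap\cS_q\) has measure at least \(\gamma/2\) in
\(\cS_q\).
This measure has mean at least \(\gamma\), so the event has probability at least
\(\gamma/2\).
\item[(b)] At all grid values, \(\ell_i(\theta)\) and \(\Psi(t,\theta)\) are at
distance less than \(\rho/2\) from \(\cG\).
Each of these conditions fails with probability at most \(\chi/\gamma\).
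\item[(c)] At all grid values, \(\ell_q(\theta)\) is at distance less than
\(\rho/2\) from \(\cG\cap\cS_q\).
Given~(a), each of these conditions fails with probability at most
\(2\chi/\gamma\).
\item[(d)] For \(0\leq i<q\), \(1-\abs{w_i\herm w_{i+1}}^2\leq\rho^2/64\).
Given \(V\), the left-hand side is the squared modulus of one coordinate of a
uniform unit vector in \(\mathbb C^{k-i}\).
Each of these conditions thus fails with probability
\((1-\rho^2/64)^{k-i-1}\leq\chi\).
\end{enumerate}
There are at most \(C_1k/\rho^2\) conditions in (b)--(d), for an absolute
constant \(C_1\).
Suppose that
\begin{equation}
\label{eq:contra}
\chi<\frac{\rho^2\gamma^2}{4C_1k}.
\end{equation}
Then (a)--(d) hold together with positive probability, and we fix such an
outcome.

\paragraph{The winding number}
By~(b), the image of \(\Psi\) lies in \(\cN\).
Since \(w_i\herm w_{i+1}\) is real and positive, (d) shows that every \(w\) on
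the shortest arc from \(w_i\) to \(w_{i+1}\) satisfies
\(\norm{ww\herm-w_iw_i\herm}_\fro\leq\sqrt2\,\rho/8\).
Moving along this arc deforms \(\ell_i\) into \(\ell_{i+1}\), and displaces each
point by less than \(3\rho/8\).
As \(\rho/2+\rho/8+3\rho/8=\rho\), the deformation stays in \(\cN\).
Therefore \(\ell_q\) is contractible in \(\cN\), and \(\phi\circ\ell_q\) has
winding number zero.

On the other hand, the algorithm returns the same matrix \(F_0\) on all of
\(\cS_q\).
By~(c), every \(\ell_q(\theta)\) is at distance less than \(\rho\) from some
\(U\in\cG\) with \(F(U)=F_0\).
By~\eqref{eq:nonzero}, \(\phi\circ\ell_q\) is homotopic in
\(\mathbb C\setminus\{0\}\) to
\[
\theta\mapsto\det[\ell_q(\theta),F_0]=e^{\mi\theta}\det[V,F_0],
\]
which has winding number one.
Hence~\eqref{eq:contra} is false, and
\[
k-q\leq\frac{96}{\rho^2}\log\frac{4C_1k}{\rho^2\gamma^2}
\leq\frac C{r^2}\log\frac k{r\gamma},
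\]
where the last step uses \(k/(r\gamma)\geq2\).
\qed

\end{document}
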